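\documentclass[12pt]{extarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\LG}{\mathrm{LG}}
\newcommand{\Sp}{\mathrm{Sp}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\pr}{pr}

\title{\bf The Maximum Likelihood Degree of \\ Large Determinantal Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
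\noindent
Friedman, Sturmfels and Zubkov expressed the number of critical points of the
log-likelihood of a determinantal point process in terms of ML degrees $\mu_n$
that are unknown beyond the first few. We prove that
$\log \mu_n = \frac{\log 2}{2}\,n^3 - \frac12\, n^2\log n + (\frac34-\log 2)\,n^2 + O(n\log^3 n)$.
The number of critical points obeys the same formula, and the proportion of
them that have a block structure is $2^{-3n^2/2+o(n^2)}$.
\end{abstract}

\section{Introduction}

A determinantal point process (DPP) selects a random subset $I$ of
$[n]=\{1,\ldots,n\}$ with probability $p_I/Z$. Here $p_I=\det(\Theta_I)$ is a
principal minor of a symmetric $n\times n$ matrix $\Theta=(\theta_{ij})$, and
$Z=\sum_I p_I=\det(\Theta+\Id)$; see \cite{KT}. Given counts
$u=(u_I : I\subseteq[n])$ with sum $|u|$, one estimates $\Theta$ by maximizing
\begin{equation}\label{eq:loglike}
L_u \,\,=\,\, \sum_{I\subseteq[n]} u_I\log(p_I)\,-\,|u|\log(Z).
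\end{equation}
Brunel, Moitra, Rigollet and Urschel \cite{BMRU} found critical points of $L_u$
that are block diagonal, and called them partial decouplings. For data in the
model they conjectured that there are no others. Friedman, Sturmfels and
Zubkov \cite{FSZ} refuted this. Their main theorem
\cite[Theorem 3.1]{FSZ} says that, for generic $u$, the number of complex critical points is
\begin{equation}\label{eq:FSZ}
\tau_n \,\,=\,\, \sum_{\pi}\,\prod_{i=1}^{|\pi|} 2^{|\pi_i|-1}\mu_{|\pi_i|}.
\end{equation}
The sum runs over the set partitions $\pi$ of $[n]$, and $\mu_n$ is the
maximum likelihood degree (ML degree \cite{CHKS,HS}) of the variety in
$\PP^{2^n-1}$ parametrized by the minors $p_I$. The summand $2^{n-1}\mu_n$ counts
the critical matrices with no zero entry.

Formula (\ref{eq:FSZ}) leaves open how large these numbers are. One has $\mu_1=\mu_2=1$ and
$\mu_3=13$, and the computations in \cite{FSZ} give $\mu_4\geq 3526$ and
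$\mu_5\geq 29{,}500{,}000$. We know of no lower bound for large $n$ in the
literature. For related models there are exact answers in rank two: Friedman
found the ML degrees of the squared Grassmannian of lines \cite{Fri1}, which
describes projection DPPs, and of the Grassmannian of lines \cite{Fri2}.

In this paper we evaluate (\ref{eq:FSZ}) asymptotically. Theorem \ref{thm:main}
states that both $\log\mu_n$ and $\log\tau_n$ are equal to
\begin{equation}\label{eq:asymp}
\frac{\log 2}{2}\,n^3\,-\,\frac12\,n^2\log n\,+\,\Bigl(\frac34-\log 2\Bigr)n^2\,+\,O(n\log^3 n).
\end{equation}
The general upper bound of Catanese, Ho\c{s}ten, Khetan and Sturmfels \cite{CHKS}, which
uses only the degrees of the $p_I$ and $Z$, is too large in the third term.

The correct constant comes from the Lagrangian Grassmannian $\LG_n$. This
is the closure of the space of symmetric matrices, embedded by all of their minors. It also
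underlies the theory of gaussoids \cite{BDKS} and the study of signs of principal minors \cite{BSZ}.
We abbreviate
$$ m=2^n,\qquad d=\tbinom{n+1}{2},\qquad r=\tbinom n2=d-n. $$
The variety $\LG_n$ has dimension $d$, and its degree is classical (see \cite{BDKS}):
\begin{equation}\label{eq:degLG}
\deg(\LG_n)\,\,=\,\,\frac{d!}{\prod_{i=1}^n(2i-1)!!}.
\end{equation}
The $m$ hyperplane sections $\{p_I=0\}$ are invariant under the torus
$(\CC^*)^n$, acting by $\theta_{ij}\mapsto x_ix_j\theta_{ij}$. One might thus hope that
$r$ of them meet in roughly $\deg(\LG_n)$ orbits, and that each such orbit is
responsible for a critical point. The logarithm of $\binom mr\deg(\LG_n)$
is indeed (\ref{eq:asymp}). The difficulty is that the hypersurfaces are rigid and
far from transversal. For instance, any $r$ of them contain a common torus fixed point.
We overcome this by studying the arrangement near a random point of $\LG_n$.

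\begin{example}[$n=2$]
The torus is easiest to see in the coordinates $K=\Theta(\Theta+\Id)^{-1}$.
The derivatives of $L_u$ along an orbit vanish when
$K_{11}=(u_1+u_{12})/|u|$ and $K_{22}=(u_2+u_{12})/|u|$. This leaves $r=1$ unknown.
The $\tau_2=3$ critical points are given by $K_{12}^2=K_{11}K_{22}-u_{12}/|u|$ and by $K_{12}=0$.
\end{example}

Section \ref{sec2} states the theorem and proves its upper bound. Section \ref{sec3}
reduces the lower bound to counting vertices of the arrangement. In Section \ref{sec4}
we derive integral formulas on $\LG_n$. These are used in Sections \ref{sec5}
and \ref{sec6} to show that the hypersurfaces passing close to a random point have
evenly distributed normal directions. Section \ref{sec7} turns this into a count of vertices.
Counting zeros by integrating a Jacobian is the familiar Kac--Rice method;
see \cite{BL} for integral geometry with Schubert varieties in random position.
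In our setting the hypersurfaces are fixed, and only the point is random.

\section{Counting Critical Points}\label{sec2}

Our approximation to the ML degree is the number
$$ \beta_n\,\,=\,\,\frac{2^{\,n\binom n2}}{\prod_{i=1}^n(2i-1)!!}. $$

\begin{theorem}\label{thm:main}
For every $n\geq2$, the ML degree of the DPP model satisfies
\begin{equation}\label{eq:upper}
\mu_n\,\,\leq\,\,2^{1-n}\deg(\LG_n)\binom{2^n+r}{r}\,\,=\,\,\beta_n\exp\bigl(O(n\log n)\bigr).
\end{equation}
As $n\to\infty$, we also have
\begin{equation}\label{eq:lower}
\mu_n\,\,\geq\,\,\beta_n\exp\bigl(-O(n\log^3n)\bigr).
\end{equation}
Both $\log\mu_n$ and $\log\tau_n$ are given by (\ref{eq:asymp}). For generic
data, the proportion of critical points of $L_u$ that have more than one block is
$\,2^{-3n^2/2+O(n\log^3n)}$.
\end{theorem}

\begin{example}
For $n=2,3,4,5$, the numbers $\beta_n$ are approximately $1.3$, $11.4$, $3551$ and
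$2.5\cdot10^8$. The first three are close to the counts $1,13,3526$ in \cite{FSZ}.
Our error term is too coarse to explain this, and we do not determine any new value of $\mu_n$ exactly.
The upper bounds (\ref{eq:upper}) for $n=2,3,4$ are $5$, $660$ and $7{,}162{,}848$.
\end{example}

We shall use a standard property of likelihood correspondences; cf.~\cite{HS}.

\begin{lemma}\label{lem:generic}
Let $g_1,\ldots,g_k$ be units on a smooth irreducible variety $Y$ whose differentials span
every cotangent space. For generic $u\in\CC^k$, the critical points of $\sum u_i\log g_i$
are nondegenerate, and they avoid any given proper subvariety of $Y$. Their number is at
least the number of nondegenerate critical points for any other value of $u$.
\end{lemma}

\begin{proof}
The pairs $(y,u)$ with $y$ critical for $u$ form a vector bundle over $Y$. Its total space
is smooth and irreducible of dimension $k$. Project it to $\CC^k$, and apply
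generic smoothness, a dimension count, and the implicit function theorem.
\end{proof}

Let $U$ be the set of symmetric matrices whose entries and principal $2\times2$ minors
are all nonzero. On $U$, the differentials of the minors $p_I$ with $|I|\leq2$ span the cotangent spaces.

\begin{proof}[Proof of (\ref{eq:upper})]
We bound the number $2^{n-1}\mu_n$ of critical points in $U$, for generic $u$.
The matrix $K=\Theta(\Theta+\Id)^{-1}$ satisfies
$K_{ii}=\sum_{I\ni i}p_I/Z$ and $p_I/Z=\pm q_I$, where $q_I=\det(K-\Id_{[n]\setminus I})$
and $\Id_J$ is the diagonal indicator matrix of $J$; see \cite[Section 2]{KT}.
Let $D_1,\ldots,D_n$ be the vector fields of the torus action, scaled so that
$D_ip_I=p_I$ for $i\in I$ and $D_ip_I=0$ otherwise. Then
$D_iL_u=\sum_{I\ni i}u_I-|u|K_{ii}$. So all critical points lie in the affine space
$Y\simeq\CC^r$ on which $K_{ii}=\sum_{I\ni i}u_I/|u|$ for all $i$.

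At a critical point, the tangent space of $Y$ is the orthogonal complement of
$D_1,\ldots,D_n$ with respect to the Hessian of $L_u$. On these $n$ vectors the Hessian is
the matrix $-|u|(D_jK_{ii})$. The determinant of $(D_jK_{ii})$ is not identically zero, since it is
$\prod_iK_{ii}(1-K_{ii})$ for diagonal $K$. By Lemma \ref{lem:generic}, both this matrix and the
full Hessian are invertible. Hence our points are nondegenerate critical points of $L_u|_Y$.
They give isolated solutions in $Y\times\CC^m$ of
$$ \xi_Iq_I=u_I\quad(I\subseteq[n]),\qquad\quad
\sum_I\xi_I\,\frac{\partial q_I}{\partial K_{jk}}=0\quad(j<k). $$
Each $q_I$, and each of its partial derivatives, is a linear combination of minors of $K$.
After homogenizing, these equations are thus linear in the Segre embedding of
$\overline Y\times\PP^m$, where $\overline Y$ is the closure in $\LG_n$. By B\'ezout's
inequality there are at most $\deg(\overline Y)\binom{m+r}{r}$ isolated solutions.
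Also $\deg(\overline Y)\leq\deg(\LG_n)$, because $\overline Y$ is a component of a linear
section of $\LG_n$. Finally,
$\deg(\LG_n)\binom{m+r}{r}$ lies between $\beta_n$ and
$\beta_n\,d^n(1+r/m)^r=O(n^{2n}\beta_n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, assuming (\ref{eq:lower})]
By Stirling's formula, $\log(2i-1)!!=i\log(2i)-i+O(1)$. Summing over $i$ shows that
$\log\beta_n$, and hence $\log\mu_n$, is given by (\ref{eq:asymp}). The ratios
$$ \beta_n/\beta_{n-1}\,\,=\,\,2^{(n-1)(3n-2)/2}/(2n-1)!! $$
increase with $n$, and $\beta_1=1$. Therefore $\beta_j\beta_k\leq\beta_{j+k-1}$.
There are at most $n^n$ set partitions, so (\ref{eq:upper}) shows that those with two or more blocks
contribute at most $n^{O(n)}\beta_{n-1}$ to (\ref{eq:FSZ}). They contribute at least
$\mu_{n-1}$. The remaining assertions follow.
\end{proof}

The rest of the paper proves (\ref{eq:lower}). From now on, $n$ is large.

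\section{Vertices}\label{sec3}

A {\em vertex} is a torus orbit $O\subset U$ along which the differentials $dp_I$ of the vanishing
minors span a space of dimension $r$. This is the largest possible dimension, since $\dim O=n$.
These differentials define a matroid of rank $r$, the {\em matroid of} $O$.

List the subsets of $[n]$ with at least three elements as $I_1,\ldots,I_\ell$. This orders the ground
set of each such matroid. A {\em broken circuit} is a circuit with its least element removed,
and an {\em nbc basis} is a basis that contains no broken circuit.

\begin{proposition}\label{prop:nbc}
The number $2^{n-1}\mu_n$ is at least the number of pairs $(O,S)$ where $O$ is a vertex and
$S$ is an nbc basis of its matroid.
\end{proposition}

The proof iterates a deletion--restriction inequality of the kind found by Gross and
Rodriguez \cite[Corollary 12]{GR}; see also \cite{HS}. We prove the version we need.

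\begin{proof}
For an irreducible subvariety $Y\subseteq U$, consider the functions
$Z$, the $p_I$ with $1\leq|I|\leq2$, and $p_{I_1},\ldots,p_{I_j}$. Let $c_j(Y)$ be the generic
number of critical points in Lemma \ref{lem:generic}, on the smooth part of $Y$ where these
functions are nonzero. Thus $c_\ell(U)=2^{n-1}\mu_n$. We claim that, if $z=p_{I_j}$ does not
vanish identically on $Y$, then
\begin{equation}\label{eq:delres}
c_j(Y)\,\,\geq\,\,c_{j-1}(Y)+\sum_Cc_{j-1}(C).
\end{equation}
The sum is over the components $C$ of $Y\cap\{z=0\}$ at whose general point $Y$ is smooth
and $dz|_Y\neq0$.

Let $L$ be a generic log-likelihood at stage $j-1$. Its critical points on $Y$
avoid $\{z=0\}$, and they persist for $L+t\log z$ when $t$ is small. At a critical
point of $L|_C$ we have local coordinates $(z,y)$ on $Y$. There $\partial_zL\neq0$, because the point is
not critical on $Y$. So the system $z\,\partial_zL+t=0$, $\partial_yL=0$ has an invertible Jacobian
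at $t=0$. For small $t\neq0$, its nearby solution has $z\neq0$ and is a
nondegenerate critical point of $L+t\log z$. This proves (\ref{eq:delres}).

Expand $c_\ell(U)$ by applying (\ref{eq:delres}) for $j=\ell,\ldots,1$. Take a pair $(O,S)$, and let
$j_1>\cdots>j_r$ be the indices in $S$. Let $Y_k$ be the component of
$\{p_{I_{j_1}}=\cdots=p_{I_{j_k}}=0\}$ that contains $O$. It is smooth of codimension $k$ along $O$.
If $j<j_k$ then $p_{I_j}$ does not vanish identically on $Y_k$. Otherwise $dp_{I_j}$ would be spanned by
larger elements of $S$, and $S$ would contain a broken circuit. Hence our expansion has a branch that
passes from $Y_{k-1}$ to $Y_k$ at step $j_k$ and keeps its variety at all other steps.
Distinct pairs give distinct branches.

This branch contributes $c_0(Y_r)$, and $Y_r$ is the closure of $O$. On $O$, each $p_I$ is a constant
multiple of $\prod_{i\in I}\theta_{ii}$, so $K_{ii}$ equals $\theta_{ii}$ plus terms of higher order in
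$\theta_{11},\ldots,\theta_{nn}$. The critical equations of $\sum_iu_i\log\theta_{ii}-\log Z$ on $O$ are
$K_{ii}=u_i$. They have a nondegenerate solution for suitable small $u_i$. Hence $c_0(Y_r)\geq1$.
\end{proof}

We will be able to count bases, but we cannot rule out that more than $r$ minors vanish at a
vertex. The next lemma limits the loss when there are no short circuits.

\begin{lemma}\label{lem:girth}
Consider an ordered matroid of rank $r$ on at most $e$ elements in which every circuit has more than
$g\geq1$ elements. Set $h=\lfloor(r/g)\log e\rfloor+1$. The number of bases is at most $(re)^h$ times the number
of nbc bases.
\end{lemma}

\begin{proof}
A broken circuit inside a basis $S$ comes from the fundamental circuit of an element outside $S$. So there are at
most $e$ of them, each of size at least $g$. A given one is missed by $h$ independent random elements of
$S$ with probability at most $\exp(-gh/r)<1/e$. We can therefore destroy all of them by deleting at most
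$h$ elements. What remains lies in an nbc basis, since all maximal sets without broken circuits
are bases \cite[Section 7.4]{Bjo}. Thus $S$ arises from an nbc basis by at most $h$ exchanges.
\end{proof}

Proposition \ref{prop:nbc} and Lemma \ref{lem:girth} reduce (\ref{eq:lower}) to the following statement,
in which $h=O(n\log^2n)$ and $\log(re)=O(\log n)$. It is proved in Section \ref{sec7}.

\begin{proposition}\label{prop:vertices}
There is a constant $C$ with the following property. There are at least $n^{-Cn}\beta_n$ pairs $(O,S)$ such that
$O$ is a vertex, $S$ is a basis of its matroid, and this matroid has at most $n^C$ elements and no circuit of size
at most $n/(C\log n)$.
\end{proposition}

\section{Random Lagrangians}\label{sec4}

Let $V=\CC^{2n}$ have orthonormal basis $e_1,e_1',\ldots,e_n,e_n'$ and the standard symplectic form $\omega$,
with $\omega(e_i,e_i')=1$. Put $V_i=\CC e_i\oplus\CC e_i'$. The points of $\LG_n$ are the Lagrangian subspaces
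$\Lambda\subset V$, and a symmetric matrix $\Theta$ is identified with its graph.
Tangent vectors at $\Lambda$ are symmetric bilinear forms on $\Lambda$, so the cotangent space is
$\Sym^2\Lambda$. The Frobenius norm on tangent vectors is the Fubini--Study metric, and hence
\begin{equation}\label{eq:vol}
\mathrm{vol}(\LG_n)\,=\,\pi^d\deg(\LG_n)/d!\,=\,\pi^d\beta_n/m^r.
\end{equation}
The compact group $\Sp(n)$ acts transitively by isometries. We write $\Prob$ for the invariant
probability measure and $\Ex$ for its expectation. Norms $\|\cdot\|$ and $\|\cdot\|_F$ are
operator and Frobenius norms.

A Lagrangian $M$ defines a linear form $p_M$ on $\LG_n$. Its norm $|p_M(\Lambda)|$ is the modulus of the determinant of
$\omega:M\times\Lambda\to\CC$ in orthonormal bases. The principal minor $p_I$ corresponds to
$M_I=\mathrm{span}(e_i,e_j' : i\in I,\,j\notin I)$.
For any $\Lambda$ there are dual orthonormal bases $m_i$ of $M$ and $m_i'$ of $M^\perp$ such that
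$\Lambda$ is spanned by the vectors $\sqrt{1-t_i}\,m_i+\sqrt{t_i}\,m_i'$. The $t_i\in[0,1]$ are the squared sines of the
principal angles, and $|p_M|^2=t_1\cdots t_n$. The smallest angle is the distance from $\Lambda$ to $\{p_M=0\}$.

The density of $\Theta$ under $\Prob$ is proportional to $\det(\Id+\Theta\overline\Theta)^{-n-1}$, and that of
$(t_1,\ldots,t_n)$ is proportional to $\prod_{i<j}|t_i-t_j|$; see \cite{Hua}. Rescaling $[\eta,1]$ to $[0,1]$ gives
\begin{equation}\label{eq:tmin}
\Prob(\min t_i\leq\eta)\,=\,1-(1-\eta)^d\,\leq\,d\eta.
\end{equation}
Condition on the minimum $t$, and rescale the other $t_i$ from $[t,1]$ to $[0,1]$. They now have density proportional to
$\prod t_i\prod|t_i-t_j|$. By the same substitution, the upper bound $d\eta$ also holds for this law.

Selberg's integral \cite{FW} says that $\Ex\prod t_i^{a}(1-t_i)^{b}$ is a constant multiple of
\begin{equation}\label{eq:selberg}
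\prod_{j=0}^{n-1}\frac{\Gamma(1+a+j/2)\,\Gamma(1+b+j/2)}{\Gamma(2+a+b+(n+j-1)/2)}.
\end{equation}
So $|p_M|^2$ is distributed as a product of independent $\mathrm{Beta}(1+\frac j2,\frac{n+1}2)$ variables, $0\leq j<n$.
Setting $\kappa_n=\Ex|p_M|^2$, we find
\begin{equation}\label{eq:moments}
\frac{\kappa_n}{\kappa_{n-1}}=\frac{n+2}{4n+2},\qquad
\frac{\Ex|p_M|^4}{\kappa_n^2}=\frac{(n+3)^2(n+4)}{12(2n+3)},\qquad
\Ex\frac{\sqrt{\kappa_n}}{|p_M|}\leq\prod_{j=0}^{n-1}\frac{j+2}{j+1}=n+1.
\end{equation}
The last bound uses $\Gamma(x+\frac12)\leq\sqrt x\,\Gamma(x)$.

\begin{lemma}\label{lem:pair}
For $S\subseteq[n]$, the graph $\Lambda_S$ of $\Theta_S$ is uniformly distributed on $\LG_{|S|}$.
If $M$ and $N$ are Lagrangians with $\dim(M\cap N^\perp)\geq k$, then
$$ \Ex\,|p_M|^2|p_N|^2\,\,\leq\,\,\frac{6\,\Ex|p_M|^4}{(k+2)(k+3)}. $$
\end{lemma}

\begin{proof}
We use the consistency argument for Hua's measures; cf.~\cite{Ner}. Let $j=|S|$. The map $\Lambda\mapsto\Lambda_S$ commutes
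with the action of $\Sp(j)$ on $\bigoplus_{i\in S}V_i$. For every Lagrangian $M_1$ in that space,
$$ |p_{M_1\oplus\,\mathrm{span}(e_i':\,i\notin S)}(\Lambda)|^2\,=\,\psi(\Lambda)\,|p_{M_1}(\Lambda_S)|^2,
\qquad \psi=\frac{\det(\Id+\Theta_S\overline\Theta_S)}{\det(\Id+\Theta\overline\Theta)}. $$
Hence $\psi$ is $\Sp(j)$-invariant, so $\Lambda_S$ is uniform and independent of $\psi$. By (\ref{eq:selberg}) on $\LG_j$,
$$ \frac{\Ex|p_\emptyset p_S|^2}{\Ex|p_\emptyset|^4}\,=\,\frac{\Ex\prod t_i(1-t_i)}{\Ex\prod t_i^2}
\,=\,\prod_{i=0}^{j-1}\frac{i+2}{i+4}\,=\,\frac{6}{(j+2)(j+3)}. $$
We may assume that $M=M_\emptyset$ and that $N$ is a sum of lines in the planes $V_i$, at least $k$ of which are
$\CC e_i$. Then $p_N=\sum_{|S|\geq k}c_Sp_S$ with $\sum|c_S|^2=1$. The products $p_\emptyset p_S$ have distinct
torus weights, so they are orthogonal. The claim follows.
\end{proof}

For a unit vector $v$, identify $v^{\perp_\omega}/\CC v$ with the orthogonal complement of $v$ in $v^{\perp_\omega}$.
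The {\em reduction} $M/v$ is the image of $M\cap v^{\perp_\omega}$ in this space. The Lagrangians containing $v$
form a copy of $\LG_{n-1}$ via $\Lambda\mapsto\Lambda/v$. Let $\Prob_v$ be its uniform measure.
Write $v=x+y$ with $x\in M$ and $y\in M^\perp$. For $y\neq0$ we set
\begin{equation}\label{eq:ab}
a=|x|^2-|y|^2,\quad b=|\omega(x,y)|^2,\quad \Delta=\Delta_M(v)=|y|^4+b,\quad \alpha=1-\frac{\Delta}{|y|^2}.
\end{equation}
The number $\alpha=|x|^2-b/|y|^2$ is the squared norm of the projection of $v$ to $M\cap v^{\perp_\omega}$.
So the map $M\cap v^{\perp_\omega}\to M/v$ contracts one direction by $\sqrt{1-\alpha}$ and is isometric on
the orthogonal directions. The form $\omega(\,\cdot\,,v)$ has norm $|y|$ on $M$. Expanding the determinant along $v$ gives
\begin{equation}\label{eq:reduce}
|p_M(\Lambda)|^2\,=\,\Delta_M(v)\,|p_{M/v}(\Lambda/v)|^2\qquad\text{whenever }v\in\Lambda.
\end{equation}

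Let $\nu_M$ be the law of $\Lambda$ when $v$ is a uniform unit vector in $M$ and $\Lambda$ is drawn from $\Prob_v$.
If $\Lambda\cap M=\CC v$, then $dp_M$ is a multiple of $v\otimes v$, and $|dp_M|^2=|p_{M/v}(\Lambda/v)|^2$ is the product
of the nonzero $t_i$. The weight $W=|dp_M|^2/\kappa_{n-1}$ thus has mean $1$ under $\nu_M$.
Away from the singular locus of $\{p_M=0\}$, we have
\begin{equation}\label{eq:leray}
\lim_{\eta\to0}\,\eta^{-1}\,\mathbf 1\{|p_M|^2\leq\eta\}\,\Prob\,\,=\,\,(d/\kappa_{n-1})\,\nu_M.
\end{equation}
Indeed, both sides are invariant under the stabilizer of $M$, so it is enough to compare the laws of the $t_i$.
They are proportional, since setting $t_n=0$ in $\prod|t_i-t_j|$ and dividing by $t_1\cdots t_{n-1}$ gives the density for $\LG_{n-1}$.
The integral of $|dp_M|^2$ is $d$ on both sides, by (\ref{eq:tmin}).

We now thicken each hypersurface $\{p_I=0\}$ by moving it in a pencil. Let $M_I(z)$ be obtained from $M_I$ by
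replacing $e_1$ with $e_1+ze_1'$ if $1\in I$, and $e_1'$ with $e_1'+ze_1$ if $1\notin I$. Put $I^*=I\triangle\{1\}$.
A general $\Lambda$ meets $M_I(z)$ for exactly one value of $z$, namely
$$ f_I(\Lambda)\,=\,\pm\,p_I/p_{I^*}. $$
Note that $|f_If_{I^*}|=1$. Let $v_I$ be a unit vector in the intersection, and let $W_I$ be the weight $W$ for
$M=M_I(f_I)$. A unit vector is {\em $\rho$-spread} if its component in every $V_i$ has squared norm at least $\rho$.
We call $I$ {\em $\rho$-tame} at $\Lambda$ if, for some $|z|\leq1$, the intersection $\Lambda\cap M_I(z)$ is spanned by
a $\rho$-spread vector and the $n-1$ nonzero $t_i$ are at least $\rho$.

\begin{lemma}\label{lem:stable}
If $I$ is $\rho$-tame at $\Lambda$, then $df_I$ is a multiple of $v_I\otimes v_I$ and $1\leq|df_I|\leq2/\rho$.
If also $|f_I(\Lambda)|\leq\frac12$, then on a ball of radius $(\rho/n)^{O(1)}$ around $\Lambda$, the set $I$ is $\rho/2$-tame,
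$f_I$ is holomorphic, and both $f_I$ and the line $\CC v_I$ are $(n/\rho)^{O(1)}$-Lipschitz.
\end{lemma}

\begin{proof}
Write nearby Lagrangians as graphs of symmetric forms $\xi$ over $\Lambda$. The matrix of $\omega$ between such a graph and
$M_I(z)$ is affine in $\xi$ and affine in $z$, with bounded coefficients. In suitable bases, it is
$\mathrm{diag}(0,\sqrt{t_2},\ldots,\sqrt{t_n})$ at the base point. The Schur complement of the lower block is holomorphic and bounded on a ball of
radius $(\rho/n)^{O(1)}$. Up to phases, its differential at the base point is
$\xi(v_I,v_I)+c\,dz/(1+|z|^2)$, where $c\in[\rho,1]$ is the squared norm of the $V_1$-component of $v_I$.
All claims now follow from Cauchy's estimates and the implicit function theorem.
\end{proof}

Fix a radius $0<\delta<\frac12$, and define
\begin{equation}\label{eq:phi}
\varphi_I\,\,=\,\,\mathbf 1\{|f_I|\leq\delta\}\,\frac{|df_I|^2}{d\,\delta^2\,W_I}
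\,\,=\,\,\mathbf 1\{|f_I|\leq\delta\}\,\frac{\kappa_{n-1}}{d}\cdot\frac{1+|f_I|^2}{\delta^2\,|p_{I^*}|^2}.
\end{equation}
The two expressions agree because $|p_{M_I(z)}|^2=|p_{I^*}|^2|z-f_I|^2/(1+|z|^2)$.

\begin{lemma}\label{lem:planted}
Let $z$ be uniform in the disc $|z|\leq\delta$, and write $N=M_J(z)$.
\begin{enumerate}
\item[(a)] The measure $\varphi_J\Prob$ is the average of $\nu_N$ over $z$.
\item[(b)] For a unit vector $v\notin M_J+M_{J^*}$, the measure $\varphi_J\Prob_v$ is the average of
$\frac{n-1}{4n-2}\,\Delta_N(v)^{-1}\,\nu_{N/v}$ over $z$. Under $\nu_{N/v}$, the number $s=|\langle v,v_J\rangle|^2$ is distributed as
\begin{equation}\label{eq:s}
s\,=\,\frac{\alpha X}{1-\alpha+\alpha X},\qquad X\sim\mathrm{Beta}(1,n-2),
\end{equation}
where $\alpha$ is computed from $v$ and $N$ by (\ref{eq:ab}).
\end{enumerate}
\end{lemma}

\begin{proof}
Averaging (\ref{eq:leray}) over $z$ gives the second expression in (\ref{eq:phi}). This is valid off the base locus of the pencil,
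which has codimension two and is null for all measures involved. That proves (a).

For (b) we do the same on $\LG_{n-1}$. The hypothesis on $v$ makes the reductions $N/v$ distinct, so the base locus again has codimension
two. By (\ref{eq:reduce}) we gain the factor $\Delta_N(v)^{-1}$. The constant is
$(\kappa_{n-1}/d)\cdot(r/\kappa_{n-2})=\frac{n-1}{4n-2}$. The image of $v_J$ spans a uniform line in $N/v$. Its squared
component $X$ in the contracted direction is $\mathrm{Beta}(1,n-2)$, and undoing the contraction gives (\ref{eq:s}).
\end{proof}

\section{Second Moments}\label{sec5}

Set $\rho=n^{-30}$ and $\delta^2=n^{100}/m$, so $\delta$ is exponentially small. We call $I$ {\em active} at $\Lambda$ if
$I$ is $\rho$-tame, $|f_I|\leq\delta$ and $W_I\geq\rho$. Let $\Pi_v$ be the orthogonal projection onto the line through $v\otimes v$.
We study two positive semidefinite operators on the $d$-dimensional space $\Sym^2\Lambda$:
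$$ A\,=\,\frac1{m\delta^2}\sum_{I\text{ active}}df_I\,df_I^*\,=\,\frac dm\sum_{I\text{ active}}\varphi_IW_I\,\Pi_{v_I},
\qquad\quad B\,=\,\frac dm\sum_{I\text{ active}}\varphi_I\,\Pi_{v_I}. $$
The operator $A$ will count vertices. The operator $B$ is easier to analyze, and $A\succeq\rho B$.
Let $\widetilde B$ be the sum that defines $B$, taken over all $I$.

By Lemma \ref{lem:planted}(a), both $\varphi_I\Prob$ and $\varphi_IW_I\Prob$ are probability measures under which $v_I$ is uniform in $M_I(z)$.
For either of them, (\ref{eq:tmin}), the remark following it, and (\ref{eq:moments}) show that $I$ is inactive with probability at most
$n^2\rho+d\rho+n\sqrt\rho$. Hence
\begin{equation}\label{eq:trace}
\Ex\tr A=d-O(n^{-12})\qquad\text{and}\qquad\Ex\tr(\widetilde B-B)=O(n^{-12}).
\end{equation}
By Lemma \ref{lem:stable}, each summand of $A$ or $B$ has norm at most $4n^{-10}$. So the pairs $I=J$ contribute $O(n^{-8})$ to
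$\Ex\|A\|_F^2$ and to $\Ex\|B\|_F^2$. The sets $I$ and $I^*$ are never both active. For the other pairs we have
$\tr(\Pi_{v_I}\Pi_{v_J})=s^2$, where $s=|\langle v_I,v_J\rangle|^2$.

We write $\Av$ for the average over the following choices. Take $I,J\subseteq[n]$ and $z,z'$ in the disc of radius $\delta$,
uniformly and independently. Put $M=M_I(z)$ and $N=M_J(z')$, and take a uniform unit vector $v\in M$.
Define $y,a,b,\Delta,\alpha$ by (\ref{eq:ab}) from $v$ and $N$, and let $\chi=1-2|I\triangle J|/n$.
Then $\chi$ is the mean of $n$ independent random signs. Up to $O(\delta)$, the number $a$ is the mean of the same signs,
weighted by the squared components of $v$. Also $b=O(\delta^2)$. Therefore
\begin{equation}\label{eq:av}
\Av\chi=0,\quad\Av a=O(\delta),\quad\text{and}\quad\sqrt n\,\chi,\ \sqrt n\,a,\ nb\ \text{ have bounded moments of each order.}
\end{equation}
In particular, the event $\max(|a|,|\chi|)>\frac12$ is {\em negligible}: its probability is $O(n^{-k})$ for every $k$.
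If $J\notin\{I,I^*\}$ and $v$ is $\rho$-spread, then Lemma \ref{lem:planted}(b) applies, and
\begin{equation}\label{eq:spread}
1-\alpha\,\geq\,|y|^2\,\geq\,\rho\qquad\text{and}\qquad\Delta\,\geq\,\rho^2.
\end{equation}
For such pairs, the integrands below are at most $n^{O(1)}$, so negligible events can be ignored.

\begin{proposition}\label{prop:frob}
We have $\,\Ex\|A-\Id\|_F^2=O(n)$.
\end{proposition}

\begin{proof}
By (\ref{eq:trace}), it suffices to show that the pairs with $J\notin\{I,I^*\}$ contribute at most $d+O(n)$ to $\Ex\|A\|_F^2$.
Consider the measure $\varphi_I\varphi_J\Prob$, and condition on $z=f_I$, $z'=f_J$, $v=v_I$ and $w=v_J$.
By Lemma \ref{lem:planted}, the Lagrangian $\Lambda$ is then uniform among those containing $v$ and $w$.

The reduction $\Lambda/v$ contains the unit vector $\overline w=(w-\langle w,v\rangle v)/\sqrt{1-s}$. From (\ref{eq:ab}) we get
$\Delta_{M/v}(\overline w)=\Delta_M(w)/(1-s)^2$. Let double primes denote reduction by the span of $v$ and $w$.
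By (\ref{eq:reduce}),
$$ W_I\,=\,\frac{\Delta_M(w)}{(1-s)^2}\cdot\frac{|p_{M''}(\Lambda'')|^2}{\kappa_{n-1}},\qquad\quad
W_J\,=\,\frac{\Delta_N(v)}{(1-s)^2}\cdot\frac{|p_{N''}(\Lambda'')|^2}{\kappa_{n-1}}. $$
The reduced space $V''$ has codimension four in $V$, and $\dim(M\cap N^\perp)\geq|I\triangle J|-1$. Every vector in
$M\cap N^\perp\cap V''$ lies in $M''$ and is orthogonal to $N''$. So Lemma \ref{lem:pair} applies on $\LG_{n-2}$ with
$k=\max(|I\triangle J|-5,0)$. Together with (\ref{eq:moments}), it bounds the conditional mean of $W_IW_J$ by
\begin{equation}\label{eq:WW}
\frac{4n^2\,(1+O(1/n))}{(k+2)(k+3)}\cdot\frac{\Delta_M(w)}{(1-s)^2}\cdot\frac{\Delta_N(v)}{(1-s)^2}.
\end{equation}

We relax the condition that $I,J$ be active to the condition that $v,w$ be $\rho$-spread. We then use
$2\Delta_M(w)\Delta_N(v)\leq\Delta_M(w)^2+\Delta_N(v)^2$ and the symmetry between $I$ and $J$.
By Lemma \ref{lem:planted}, the contribution of our pairs is at most
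$$ \bigl(1+O(1/n)\bigr)\,d^2\,\Av\left[\frac{n^2\,\Delta}{(k+2)(k+3)}\;\Ex_X\frac{s^2}{(1-s)^4}\right], $$
where the average is restricted to $J\notin\{I,I^*\}$ and $\rho$-spread $v$.
Suppose $|a|,|\chi|\leq\frac12$. Then $k=\frac n2(1-\chi)+O(1)$ and $\alpha\leq\frac34$. Since $\Ex X^2=\frac2{n(n-1)}$, formula (\ref{eq:s}) gives
$$ \Ex_X\frac{s^2}{(1-s)^4}\,=\,\frac{1+O(1/n)}{d}\cdot\frac{\alpha^2}{(1-\alpha)^2},\qquad\text{and}\qquad
\frac{\Delta\,\alpha^2}{(1-\alpha)^2}\,=\,\frac{(1+a)^2}4+O(\delta). $$
The bracket is thus $d^{-1}(1+a)^2(1-\chi)^{-2}(1+O(1/n))$. By (\ref{eq:av}), its average over the event $|a|,|\chi|\leq\frac12$ is
$d^{-1}(1+O(1/n))$.
\end{proof}

The same formulas show that nearby hypersurfaces are almost orthogonal.

\begin{lemma}\label{lem:coherence}
For every $C$ there is a $C'$ such that the following holds with probability $1-O(1/n)$. If $I\neq J$ are $n^{-C}$-tame at $\Lambda$ and
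$|f_I|^2,|f_J|^2\leq n^C/m$, then $|\langle v_I,v_J\rangle|^2\leq C'(\log n)/n$.
\end{lemma}

\begin{proof}
In this proof only, take $\rho=n^{-C}$ and $\delta^2=n^C/m$. Statements (\ref{eq:av}), (\ref{eq:spread}) and (\ref{eq:WW}) remain valid.
Since $|df_I|\geq1$, every $I$ under consideration has $d\,\delta^2\varphi_IW_I\geq1$. The last two factors in (\ref{eq:WW}) are at most $1$.
So the expected number of violating pairs is at most
$$ O(n^2)\,(dm\delta^2)^2\,\Av\bigl[\Delta^{-1}\,\Prob_X\bigl(s>C'(\log n)/n\bigr)\bigr], $$
with the average restricted as before. For $|a|\leq\frac12$ we have $s\leq4X$. As $\Prob(X>t)=(1-t)^{n-2}$, the bound is $O(1/n)$ when $C'$ is large.
\end{proof}

\section{Small Eigenvalues}\label{sec6}

Write $\lambda_1\geq\cdots\geq\lambda_d$ for the eigenvalues of a Hermitian operator on $\Sym^2\Lambda$.
The torus action forces $n$ eigenvalues of $A$ to be very small. Proposition \ref{prop:frob} allows $O(n)$ further
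small eigenvalues, and losing a factor $m$ for each of them would change the $n^2$ term in (\ref{eq:asymp}). We must therefore exclude them.

\begin{proposition}\label{prop:eigen}
With probability $1-O(1/n)$, we have $\lambda_r(B)\geq\frac12$, and hence $\lambda_r(A)\geq\rho/2$.
\end{proposition}

We compare $B$ with an operator that depends polynomially on $\Lambda$. Let $\mathcal F$ be the space of functions on $\PP(V)$ given by
polynomials of bidegree at most $(5,5)$ in a unit vector $v$ and its conjugate. Let $\pr$ be the orthogonal projection onto $\mathcal F$,
for the uniform probability measure $dv$. Let $q\in\mathcal F$ be the function with
$$ \int_{\PP(V)}q\,g\,dv\,=\,\Av g(v)\quad\text{for all }g\in\mathcal F,\qquad\text{and set}\qquad
R\,=\,d\int_{\PP(\Lambda)}q(v)\,\Pi_v\,dv. $$

The function $q$ is explicit. Let $\eps$ be the reflection that is $+1$ on $M$ and $-1$ on $M^\perp$. Under $dv$, the variable
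$t=\langle\eps v,v\rangle$ has density proportional to $(1-t^2)^{n-1}$. The monic orthogonal polynomials $g_k$ for this weight have
$g_k(1)\sim1$ and $\int g_k^2\sim k!/(2n)^k$ as $n\to\infty$. In particular,
$$ g_2=t^2-\frac1{2n+1},\qquad g_4=t^4-\frac{6\,t^2}{2n+5}+\frac3{(2n+3)(2n+5)}. $$
The uniform measure on $\PP(M)$ is invariant under ${\rm U}(M)\times{\rm U}(M^\perp)$. Hence $q$ is the average over $M$ of
$\sum_{k\leq5}g_k(1)g_k(t)/\!\int g_k^2$. Replacing $M_I(z)$ by $M_I$ causes an exponentially small error, and after that the odd terms cancel. So
\begin{equation}\label{eq:q}
q(v)\,=\,1+\sum_{k=2,4}(1+o(1))\frac{(2n)^k}{k!}\,\Ex_\eps\,g_k(\langle\eps v,v\rangle)\,+\,o(1).
\end{equation}
Now $\eps=\sum_i\pm\sigma_i$ with independent random signs, where $\sigma_i$ is $\mathrm{diag}(1,-1)$ on $V_i$ and zero on the other planes.
The factors $1+o(1)$ depend only on $n$ and $k$. Note that $\sup|q|=O(n^4)$.

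Proposition \ref{prop:eigen} follows from the next two lemmas, by the inequalities of Markov and Weyl.

\begin{lemma}
We have $\,\Ex\|B-R\|_F^2=O(1/n)$.
\end{lemma}

\begin{proof}
Define $F_N(v)=d^2\,\frac{n-1}{4n-2}\,\Delta^{-1}\Ex_Xs^2$, with $s$ as in (\ref{eq:s}). We compute $\Ex\tr(\widetilde BR)$ in two ways.
Conditioning on the vector in the integral defining $R$ and using Lemma \ref{lem:planted}(b), we get the average of $\int qF_N\,dv$ over $N$.
This equals $\Av(\pr F_N)(v)$.

For the second way, set $\widehat q(v)=d^2\,\Ex\bigl[|\langle v,w\rangle|^4q(w)\bigr]$, where $\Lambda$ is drawn from $\Prob_v$ and $w$ is uniform in $\Lambda$.
Lemma \ref{lem:planted}(a) gives $\Ex\tr(\widetilde BR)=\Av\widehat q(v)$, and clearly $\Ex\|R\|_F^2=\int q\,\widehat q\,dv$.
The component of $w$ orthogonal to $v$ has a uniform direction in $v^\perp\cap v^{\perp_\omega}$. The projector onto this space has bidegree $(1,1)$ in $v$.
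It follows that $\widehat q\in\mathcal F$. Therefore
\begin{equation}\label{eq:three}
\Ex\|R\|_F^2\,=\,\Ex\tr(\widetilde BR)\,=\,\Av(\pr F_N)(v).
\end{equation}
By (\ref{eq:trace}) and $\|R\|\leq\sup|q|$, replacing $\widetilde B$ with $B$ changes the middle term by $O(n^{-8})$.
It remains to prove that $\Ex\|B\|_F^2\leq\Av(\pr F_N)(v)+O(1/n)$.

By (\ref{eq:ab}), $F_N$ is a function of $a$ and $b$. On the convex set where $|a|\leq\frac12$ and $0\leq b\leq(1-a^2)/4$, the derivatives of $F_N/d$
of any fixed order are bounded uniformly in $n$. Let $G$ be the part of the Taylor series of $F_N$ at the origin formed by the monomials
$a^ib^j$ with $i+2j\leq5$. Then $G\in\mathcal F$, and $F_N-G=O(d(a^6+b^3))$ for $|a|\leq\frac12$. Everywhere, $G=O(d)$ and $0\leq F_N\leq d^2|y|^{-4}$.
Lemma \ref{lem:planted}, together with (\ref{eq:av}) and (\ref{eq:spread}), yields
$$ \Ex\|B\|_F^2\,\leq\,\Av\bigl[F_N(v)\,\mathbf 1\{|a|\leq\tfrac12\}\bigr]+O(n^{-8})\,=\,\Av G+O(1/n). $$

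Under $dv$, the variables $|y|^2$ and $4b/(1-a^2)$ are independent, with laws $\mathrm{Beta}(n,n)$ and $\mathrm{Beta}(1,n-1)$. So $(\sqrt n\,a,nb)$ converges, with all moments,
to an independent pair of a Gaussian and an exponential variable. Also, each moment of $|y|^{-1}$ stays bounded.
Hence $F_N-G$ has $L^2$-norm $O(d/n^3)=O(1/n)$, and so does its projection $\pr F_N-G$.
This projection is invariant under the stabilizer ${\rm U}(n)$ of $N$. By the first fundamental theorem of invariant theory, it is a polynomial of bounded degree in $\sqrt n\,a$ and $nb$,
the same for all $N$. The limit law has a density, so the coefficients of this polynomial are $O(1/n)$. By (\ref{eq:av}), we conclude that
$\Av(\pr F_N-G)=O(1/n)$.
\end{proof}

\begin{lemma}
With probability $1-O(1/n)$, we have $\lambda_r(R)\geq\frac34$.
\end{lemma}

\begin{proof}
For $k=2,4$, write $\Ex_\eps\,g_k(\langle\eps v,v\rangle)=\langle T_kv^{\otimes k},v^{\otimes k}\rangle$ with $T_k$ a Hermitian operator on $\Sym^kV$.
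This function is orthogonal to all polynomials of lower bidegree, so the partial trace of $T_k$ is zero.
For an independent copy $\eps'$ of $\eps$ we have $\|\Ex_\eps\,\eps^{\otimes j}\|_F^2=\Ex(\tr\eps\eps')^j=O(n^{j/2})$.
The formulas for $g_2$ and $g_4$ then give $\|T_k\|_F^2=O(n^{k/2})$.

Let $P$ be the projector onto $\Lambda$ and $H=2P-\Id$, so that $H^2=\Id$ and $\tr H=0$.
Let $T_k^{(i)}$ be the operator on $\Sym^iV$ obtained by contracting $k-i$ factors of $T_k$ with $H$.
Contracting with $P$ instead gives $2^{i-k}T_k^{(i)}$, since partial traces vanish. We insert (\ref{eq:q}) into $R$ and use
$$ \int_{\PP(\Lambda)}(vv^*)^{\otimes j}\,dv\,=\,\frac1{n(n+1)\cdots(n+j-1)}\sum_{\varsigma\in S_j}\varsigma\,P^{\otimes j} $$
with $j=k+2$. Exactly $2\,k!\binom ki\binom2i$ permutations send $i$ of the last two factors into the first $k$.
As quadratic forms on $\Sym^2\Lambda$, we obtain
\begin{equation}\label{eq:wick}
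R\,=\,\Id+\sum_{k=2,4}\,\sum_{i=0}^2(1+o(1))\,2^i\binom ki\binom2i\,T_k^{(i)}\otimes\Id^{\otimes(2-i)}+o(1).
\end{equation}
Error terms in this proof refer to the operator norm.

Haar measure on $\Sp(n)$, with the Frobenius metric, satisfies a logarithmic Sobolev inequality with constant $O(1/n)$ \cite[Theorem 5.16]{Mec}.
This implies the Poincar\'e inequality $\mathrm{Var}\,f\leq O(1/n)\,\Ex|\nabla f|^2$, and Gaussian concentration for Lipschitz functions.
The matrix $H$ is a $2$-Lipschitz function on $\Sp(n)$. By Schur's lemma, $\Ex H^{\otimes j}$ is a scalar on the irreducible module $\Sym^jV$.
So $H$ has mean zero, and so does $T_k^{(i)}$ for $i<k$. The gradient of $T_k^{(i)}$ with respect to $H$ is $(k-i)T_k^{(i+1)}$.
Repeated use of the Poincar\'e inequality gives
$$ \Ex\|T_k^{(i)}\|_F^2\,=\,O(n^{i-k})\,\|T_k\|_F^2\,=\,O(n^{i-k/2}). $$
Hence the following holds with probability $1-O(1/n)$. The norms of $T_2^{(0)}$, $T_4^{(0)}$ and $T_4^{(1)}$ are at most $10^{-3}$, and each block
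$V_j\to V_i$ of $H$ has norm at most $\gamma=O(\sqrt{(\log n)/n})$. We assume this from now on.

Put $\Omega=\Ex_\eps\,\eps\otimes\eps=\sum_i\sigma_i\otimes\sigma_i$ and $\zeta=\Ex_\eps\bigl[\tr(\eps H)^2+\tr(\eps H\eps H)\bigr]$. Up to $O(1/n)$, we have
$$ T_2^{(2)}=\Omega,\qquad T_2^{(1)}=\frac12\sum_i\tr(\sigma_iH)\,\sigma_i+\frac12\sum_i\sigma_iH\sigma_i,\qquad T_2^{(0)}=\frac{\zeta-1}2. $$
Both sums in $T_2^{(1)}$ are block diagonal, so they have norm $O(\gamma)$.

We are left with $24\,T_4^{(2)}$. As a form on $\Sym^2V$, the contribution of the monomial $t^4$ is
$$ \Ex_\eps\Bigl[\,8\,\eps H\eps H\eps\otimes\eps+4\,\eps H\eps\otimes\eps H\eps+8\tr(\eps H)\,\eps H\eps\otimes\eps
+2\bigl(\tr(\eps H)^2+\tr(\eps H\eps H)\bigr)\,\eps\otimes\eps\,\Bigr]. $$
Each expectation is a sum over the three pairings of the four copies of $\eps$, minus twice the term in which all four indices agree.
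One pairing in the second summand gives $4\,\Omega(H\otimes H)\Omega$, and one pairing in the last summand gives $2\zeta\Omega$.
All other terms are $O(\gamma)$. Indeed, each of them either has one of the two sums in $T_2^{(1)}$ as a factor, next to factors of norm at most one,
or it permutes the spaces $V_i\otimes V_j$ with blocks of norm $O(\gamma^2)$. The latter are the diagonal terms and
$$ \sum_{i,j}\sigma_iH\sigma_jH\sigma_i\otimes\sigma_j,\qquad\sum_{i,j}\sigma_iH\sigma_j\otimes\sigma_jH\sigma_i,\qquad
\sum_{i,j}\tr(\sigma_iH\sigma_jH)\,\sigma_i\otimes\sigma_j. $$
For the monomial $t^2$ in $g_4$, we replace two of the four copies of $\eps$ by $\Id$ and average over the six choices. The result is
$\frac13\tr(H^2)\,\Omega+O(1+n\gamma^2)$. Multiplied by $-6/(2n+5)$, this is $-2\Omega+o(1)$. The constant term of $g_4$ contributes $O(1/n)$. Thus
$$ 24\,T_4^{(2)}\,=\,4\,\Omega(H\otimes H)\Omega+2(\zeta-1)\Omega+o(1). $$

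By (\ref{eq:wick}), the form $R$ is within $\frac14$ of $\,\Id+4\Omega+4\,\Omega(H\otimes H)\Omega$.
On $\Sym^2V$, the eigenvalues of $\Omega$ are $0$ and $\pm1$, and the $(-1)$-eigenspace is spanned by the $n$ products $e_ie_i'$.
If $Q\in\Sym^2\Lambda$ is orthogonal to these products, then
$$ \langle\Omega Q,Q\rangle+\langle(H\otimes H)\Omega Q,\Omega Q\rangle\,\geq\,|\Omega Q|^2-|\Omega Q|^2\,=\,0. $$
So $R\succeq\frac34$ on a subspace of dimension at least $d-n=r$.
\end{proof}

\section{The Lower Bound}\label{sec7}

We now combine our estimates. Consider the following conditions on $\Lambda$. In the third one, $\eta=n^{C_0}\delta$ for a constant $C_0$ that is chosen below.
\begin{enumerate}
\item[(i)] We have $\lambda_r(A)\geq\rho/2$ and $\tr A\leq n^3$.
\item[(ii)] The space $\Lambda$ is the graph of a matrix $\Theta$ with $\|\Theta\|\leq n^2$ whose entries and principal $2\times2$ minors have modulus at least $n^{-20}$.
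\item[(iii)] At each point within distance $\eta$ of $\Lambda$, at most $n^{C}$ of the $p_I$ vanish, and any collection of at most $n/(C\log n)$ of their differentials is linearly independent.
\end{enumerate}
Let $\mathcal G$ be the set of $\Lambda$ that satisfy all three.

\begin{lemma}\label{lem:good}
For every $C_0$ there is a $C$ such that $\Prob(\mathcal G)=1-O(1/n)$. For this $C$,
$$ \Ex\bigl[\mathbf 1_{\mathcal G}\,\lambda_1(A)\cdots\lambda_r(A)\bigr]\,\geq\,n^{-O(n)}. $$
\end{lemma}

\begin{proof}
For (i), use Proposition \ref{prop:eigen} and (\ref{eq:trace}). By (\ref{eq:tmin}) for $M_\emptyset$, we have $\|\Theta\|>n^2$ with probability at most $dn^{-4}$.
By Lemma \ref{lem:pair}, each principal $2\times2$ submatrix has a bounded density that does not depend on $n$. Among such matrices of norm at most $n^2$,
those violating (ii) have volume $O(n^{-12})$. This settles (ii).

For (iii), call $I$ {\em near} if $\{p_I=0\}$ comes within distance $\eta$ of $\Lambda$. By (\ref{eq:tmin}), the expected number of near sets is at most
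$E=md\eta^2=n^{O(1)}$. So there are at most $nE$ of them, with probability at least $1-1/n$.
For near $I$, let $\Lambda^I$ be obtained from $\Lambda$ by closing its smallest angle with $M_I$. The line $\Lambda^I\cap M_I$ is uniform in $M_I$ and independent of the angles.
By the remark after (\ref{eq:tmin}), the expected number of near $I$ that are not $\rho'$-tame at $\Lambda^I$ is at most $E(n^2+d)\rho'$.
This is $O(1/n)$ for $\rho'=1/(n^3E)$.

Suppose there are none. By Lemma \ref{lem:stable}, every near $I$ is $\rho'/2$-tame on the $\eta$-ball around $\Lambda$. On this ball $|f_I|\leq n^{O(1)}\delta$, and the line
$\CC v_I$ varies by an exponentially small amount. Now apply Lemma \ref{lem:coherence}. With probability $1-O(1/n)$, the unit vectors $v_I\otimes v_I$ for near $I$ have pairwise inner products
$O((\log n)/n)$ throughout the ball. The Gram matrix of at most $n/(C\log n)$ of them is strictly diagonally dominant. This gives (iii).

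For $\lambda\geq\rho/2$ we have $\log\lambda\geq(\lambda-1)-O(\log n)(\lambda-1)^2$. So, on $\mathcal G$,
$$ \log\bigl(\lambda_1(A)\cdots\lambda_r(A)\bigr)\,\geq\,\tr(A-\Id)-n-O(\log n)\,\|A-\Id\|_F^2. $$
By (\ref{eq:trace}), the Cauchy--Schwarz inequality and Proposition \ref{prop:frob},
$$ \Ex\bigl[\mathbf 1_{\mathcal G}\tr(A-\Id)\bigr]\,\geq\,-o(1)-\bigl((1-\Prob(\mathcal G))\,d\;\Ex\|A-\Id\|_F^2\bigr)^{1/2}\,\geq\,-O(n). $$
The logarithm therefore has mean at least $-O(n\log n)$ on $\mathcal G$, and Jensen's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:vertices}]
Let $S$ be a collection of $r$ subsets of $[n]$, and let $\mathrm{Gram}_S$ be the Gram matrix of the $df_I$ with $I\in S$.
Call $S$ {\em stable} at $\Lambda$ if its members are active and $\mathrm{Gram}_S\succeq n^{-105}\Id$. We claim that (i) implies
\begin{equation}\label{eq:CB}
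\sum_{S\text{ stable}}\det\mathrm{Gram}_S\,\,\geq\,\,\tfrac12\,(m\delta^2)^r\,\lambda_1(A)\cdots\lambda_r(A).
\end{equation}
This is the volume sampling argument of Avron and Boutsidis \cite{AB}. Since $|df_I|\geq1$, at most $m\delta^2\tr A\leq n^{103}$ sets are active.
Project their differentials onto the span of the top $r$ eigenvectors of $A$. Let $G_S\preceq\mathrm{Gram}_S$ be the Gram matrix of the projections, and let $G\succeq\Id$ be the
restriction of $m\delta^2A$ to that span. By the Cauchy--Binet formula, $\sum_S\det G_S=\det G$ and
$$ \sum_{S:\,\det G_S\neq0}\det G_S\,\tr G_S^{-1}\,\leq\,n^{103}\sum_{|S'|=r-1}\det G_{S'}\,=\,n^{103}\det G\,\tr G^{-1}\,\leq\,\tfrac12\,n^{105}\det G. $$
So the collections with $\tr G_S^{-1}\leq n^{105}$ carry at least half of $\det G$. They are stable, and (\ref{eq:CB}) follows.

Suppose that $\Lambda$ satisfies (i) and (ii), and that $S$ is stable at $\Lambda$. Consider the map
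$$ \Phi_S\,=\,\bigl((f_I)_{I\in S},\,\theta_{11},\ldots,\theta_{nn}\bigr)\,:\,\LG_n\dashrightarrow\CC^d. $$
By Lemma \ref{lem:stable} and (ii), it is holomorphic and bounded by $n^{O(1)}$ on a ball of radius $n^{-O(1)}$ around $\Lambda$.
We check that $\|(d\Phi_S)^{-1}\|\leq n^{O(1)}$ at $\Lambda$. Let $\sum_Ic_I\,df_I+\sum_ic_i'\,d\theta_{ii}$ have norm at most $1$.
The torus field $D_j$ has length $O(1)$. It scales $\theta_{jj}$, it kills the other diagonal entries, and $|D_jf_I|\leq|f_I|\leq\delta$.
Evaluating on $D_j$ gives $|c'|\leq n^{O(1)}(1+\delta|c|)$. Stability gives $|c|\leq n^{O(1)}(1+|c'|)$.
As $\delta$ is exponentially small, both $|c|$ and $|c'|$ are at most $n^{O(1)}$. It follows also that
\begin{equation}\label{eq:jac}
|\det d\Phi_S|^2\,\geq\,n^{-O(n)}\det\mathrm{Gram}_S.
\end{equation}

By Cauchy's estimates and the inverse function theorem, $\Phi_S$ is biholomorphic on a ball of radius $n^{-O(1)}$ around $\Lambda$.
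This ball contains a point $\Lambda'$, within distance $n^{C_0}\delta$ of $\Lambda$, that has the same diagonal entries as $\Lambda$ and has $f_I(\Lambda')=0$ for all $I\in S$.
Only (i) and (ii) were used here, so $C_0$ is an absolute constant. We use it to define $\mathcal G$.

Now let $\Lambda\in\mathcal G$. Then $\Lambda'$ lies in $U$, by (ii). Its orbit is a vertex, $S$ is a basis of its matroid, and by (iii) this matroid has the properties required in
Proposition \ref{prop:vertices}. Let $N_S$ be the number of such vertices with basis $S$, and let $\mathcal G_S\subseteq\mathcal G$ be the set where $S$ is stable.
Distinct points of $\mathcal G_S$ in one fiber of $\Phi_S$ are at least $n^{-O(1)}$ apart, so they give distinct points $\Lambda'$ with the same diagonal.
An orbit in $U$ contains at most $2^n$ matrices with a given diagonal. Hence each fiber of $\Phi_S$ has at most $2^nN_S$ points in $\mathcal G_S$.
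The image of $\mathcal G_S$ lies in a polydisc of volume $(\pi\delta^2)^r(\pi n^4)^n$, so the area formula gives
$$ \int_{\mathcal G_S}|\det d\Phi_S|^2\,d\mathrm{vol}\,\,\leq\,\,2^nN_S\,\pi^d\,\delta^{2r}\,n^{4n}. $$
We sum over $S$, and use (\ref{eq:jac}), (\ref{eq:CB}), (\ref{eq:vol}) and Lemma \ref{lem:good}. The powers of $\delta$ cancel, and we obtain
$$ \sum_SN_S\,\,\geq\,\,n^{-O(n)}\,m^r\,\frac{\mathrm{vol}(\LG_n)}{\pi^d}\;\Ex\bigl[\mathbf 1_{\mathcal G}\,\lambda_1(A)\cdots\lambda_r(A)\bigr]
\,\,\geq\,\,n^{-O(n)}\beta_n. $$
This proves Proposition \ref{prop:vertices}, and with it Theorem \ref{thm:main}.
\end{proof}

Every step of our argument loses only a factor $n^{O(n)}$, except for the passage from bases to nbc bases in Lemma \ref{lem:girth}.
We expect that exactly $r$ minors vanish at most of the vertices we found, but we have not proved this.
A positive answer, with vertices weighted as in the last display, would reduce the error term in (\ref{eq:asymp}) to $O(n\log n)$.

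\end{document}
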